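# Minimax assisted estimation of gene expression graphical models with few paired samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gene networks can be built from expressions alone (GeO-GGM) or conditionally on regulators (GeR-GGM). Yi et al. (2021) linked the two by a hierarchy, but their error bound for the GeR-GGM gains nothing from expression-only subjects. It requires on the order of $d^2L$ subjects with both measurements, where $d$ is the degree and $L$ the log dimension. In this article, we determine how much assistance is possible. We assume joint normality with a bounded spectrum, the hierarchy, and GeO edges strong enough to be detected from the pooled sample. For a bounded number of regulators per gene, we obtain entrywise upper bounds, and lower bounds that match them up to constants when both dimensions exceed the degree by a polynomial factor. If both gene networks have degree $d\ge L$, then order $\sqrt{dL}$ paired subjects give a small error, and order $d$ give the rate of Yi et al. If the dimensions also exceed $d^2$ by a polynomial factor, estimators ignoring the expression-only subjects need orders $dL$ and $d^2L$. Growing numbers of regulators are covered under an additional condition.

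**KEYWORDS** assisted estimation, graphical models, hierarchy, minimax rate

## 1 | INTRODUCTION

Conditional networks are a standard way of summarizing gene expression data, and they are most often built with the Gaussian Graphical Model (GGM). When regulators such as copy number variations are also profiled, two networks are available. The gene-expression-only model (GeO-GGM) conditions on the other genes. The gene-expression-regulator model (GeR-GGM) conditions on the regulators as well. The second needs *paired* subjects, who have both types of measurements and are often few.

Yi et al. (2021) postulated that every gene–gene edge of the GeR-GGM is an edge of the GeO-GGM, and estimated the two jointly. Consider $p$ genes, $q$ regulators, $n_1$ expression-only subjects and $n_2$ paired subjects. Let $N=n_1+n_2$ and $L=\log(p\vee q)$. Their Theorem 1 asserts support recovery, with entrywise errors of order $\sqrt{\log p/N}$ (GeO) and $\sqrt{L/n_2}$ (GeR). It requires $N\gtrsim\tilde d^2\log p$ and $n_2\gtrsim d^2L$, where $\tilde d$ and $d$ are the two maximum degrees. Neither the GeR rate nor the requirement on $n_2$ involves $n_1$.

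A squared degree also appears for the graphical Lasso (Ravikumar et al., 2011) and for nonconvex penalties (Loh & Wainwright, 2017). Greedy selection needs only a linear dependence if all edges are strong (Johnson et al., 2012). Otherwise, the benchmark is Ren et al. (2015). Their entrywise rate for $n$ complete observations is $\sqrt{L/n}+dL/n$, and its second term cannot be improved. Incomplete observations have been used for graphical models (Zheng & Allen, 2022) and regression (Risebrow & Berrett, 2026). We are not aware of a result in which they reduce the exponent of the degree in this benchmark.

The closest phenomenon occurs in regression. With $r$ covariates of known covariance, the explained variance can be estimated at rate $n^{-1/2}+\sqrt r/n$ (Dicker, 2014; Kong & Valiant, 2018; Verzelen & Gassiat, 2018). Chen et al. (2024) treat individual coefficients and related functionals by moment methods. For sparse coefficients, the bounds of Verzelen and Gassiat differ by a logarithm when the sparsity is near $\sqrt r$. Sharp transitions are known in sequence models (Collier et al., 2017; Liu et al., 2021).

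Our goal is to quantify the assistance that a GeO-GGM can provide, under the conditions of Section 2.4. The contribution has three parts. First, for a bounded number of regulators per gene, we replace $dL/n_2$ by

$$\frac{s}{n_2}\log\Big(1+\frac{\sqrt{\tilde dL}}{s}\Big)\le\frac{\sqrt{\tilde dL}}{n_2},$$

where $s$ is the gene–gene degree of the GeR-GGM. There may thus be far fewer paired subjects than a gene has neighbors. The relevant regulators are unknown, and the network among regulators may be dense. Second, we prove that this rate is optimal in high dimensions, with no logarithmic gap. Third, we show that the gain disappears without the expression-only subjects or without the hierarchy.

## 2 | METHODS

### 2.1 | Strategy

Let the expressions $Y\in\mathbb R^p$, $p\ge3$, and regulators $X\in\mathbb R^q$ be jointly Gaussian with mean zero and precision matrix $\Omega$. Let $\widetilde\Omega$ be the precision matrix of $Y$. The data set $D_1$ has $n_1\ge0$ copies of $Y$, and $D_2$ has $n_2$ copies of $(Y,X)$, all independent. The rows of $\widetilde\Omega$, $\Omega_{YY}$ and $\Omega_{YX}$ have at most $\tilde d$, $s$ and $k$ nonzero entries, respectively, where $s\le\tilde d\le p$ and $k\geq1$. The hierarchy is

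$$(\Omega_{YY})_{ij}\ne0\ \Longrightarrow\ \widetilde\Omega_{ij}\ne0.\tag{1}$$

Fix a gene $i$, and let $B$ be its set of GeO neighbors. By (1),

$$Y_i=\gamma^\top Y_B+\beta^\top X+\xi,$$

where $\xi\sim N(0,\sigma^2)$ is independent of $(Y_{-i},X)$. The nonzero entries of row $i$ of $\Omega$ are those of $(1,-\gamma,-\beta)/\sigma^2$.

Put $U=(Y_i,X)$, with $Y_i$ indexed by $0$. Write $\mathbf e_j$ for coordinate vectors and $u_b=(1,-b)$. Define

$$\Sigma_B=\mathrm{cov}(Y_B),\quad\Gamma=\mathrm{cov}(U\mid Y_B),\quad c(u)=\mathrm{cov}(Y_B,u^\top U),\quad g(u)=\Sigma_B^{-1}c(u).$$

Then

$$v^\top\Gamma u=\mathrm{cov}(v^\top U,u^\top U)-c(v)^\top g(u),\qquad\Gamma u_\beta=\sigma^2\mathbf e_0,\qquad g(u_\beta)=\gamma.\tag{2}$$

The pooled sample supplies both $B$ and an estimate of $\Sigma_B^{-1}$. This allows the inner product in (2) to be estimated even when neither of its factors can be estimated in Euclidean norm.

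### 2.2 | Assisted estimation

Form disjoint batches. Paired batches $1,2,3$ have size $n=\lfloor n_2/7\rfloor$. Expression batches $0,1,2,3$ have size $N'=\lfloor N/7\rfloor$ and use the expressions of the remaining subjects. Let $\kappa$ be a large tuning constant. Norms are Euclidean or spectral, and $\|\cdot\|_{\max}$ is the largest absolute entry.

We use a weighted version of forward–backward selection (T. Zhang, 2011). Its inputs are a symmetric matrix $H$ indexed by $\{0\}\cup I$ and thresholds $\lambda_j$, $j\in I$. Let

$$R(J)=\min\{u_b^\top Hu_b:\mathrm{supp}(b)\subset J\}.$$

Start from $J=\emptyset$. Add $j$ if this lowers $R$ by more than $2\lambda_j^2$, or delete $j$ if this raises $R$ by less than $\lambda_j^2$. When no move is possible, return the current set $\hat S$ and its minimizer $\hat b$. If a principal submatrix encountered is not positive definite, or a later step is undefined, return zero.

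**Step 1: GeO-GGM.** For each gene, apply selection to the sample covariance of expression batch $0$, with the other genes as predictors and $\lambda_j^2=\kappa\log p/N'$. Estimate $B$ by $\hat S$, the regression coefficients by $\hat b$, and the residual variance by $N'R(\hat S)/(N'-|\hat S|)$.

**Step 2: GeR-GGM.** Use the estimated $B$. Let $\mathbf Y_l,\mathbf U_l$ be the data matrices of $Y_B,U$ in paired batch $l$, and $\mathbf Y_l'$ that of $Y_B$ in expression batch $l$. Set

$$\hat K_l=(N'-|B|+1)(\mathbf Y_l'^\top\mathbf Y_l')^{-1},\qquad\hat c_l(u)=\mathbf Y_l^\top\mathbf U_lu/n,\qquad\hat g_l(u)=\hat K_l\hat c_l(u).$$

Let $D=s\log(e\tilde d/s)$. One of three estimators is used, as specified in Section 2.4.

*Dense estimator.* With $W_l=\mathbf Y_l\hat K_l\mathbf Y_l^\top$, let

$$\hat\Gamma_l=\frac{\mathbf U_l^\top\mathbf U_l}{n}-\frac1{n^2}\mathbf U_l^\top\Big(W_l-\frac{\mathrm{tr}\,W_l}{n}I_n\Big)\mathbf U_l.$$

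Apply selection to $\hat\Gamma_1$ with $\lambda_j^2=\kappa L(n+\tilde d)/n^2$. Put $\hat\beta=\hat b$, $\hat\gamma=\hat g_2(u_{\hat b})$ and $\hat\sigma^2=u_{\hat b}^\top\hat\Gamma_2u_{\hat b}$.

*Sparse estimator.* Let $Z=(Y_B,X)$. Apply selection to the sample covariance of $(Y_i,Z)$ in paired batch 1, with $\lambda_j^2=\kappa D/(sn)$ for genes and $\kappa L/n$ for regulators. Let $\mathbf y,\mathbf Z$ be the data on $Y_i,Z$ in paired batch 2. For each $j$, write $\varrho=\mathbf Z^\top a/n-\mathbf e_j$ and choose $a\in\mathbb R^n$ to minimize

$$\max\Big\{\frac{\|a\|}{n},\ \frac{\|\varrho_{\hat S}\|}{\sqrt{|\hat S|+L}},\ \frac{\|\varrho_X\|_{\max}}{\sqrt L},\ \max_{J\subset B,\,|J|\le s}\frac{\|\varrho_J\|}{\sqrt{D+L}}\Big\}.\tag{3}$$

Estimate coordinate $j$ of $(\gamma,\beta)$ by $\hat b_j+a^\top(\mathbf y-\mathbf Z\hat b)/n$, and $\sigma^2$ by $\|\mathbf y-\mathbf Z\hat b\|^2/n$.

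*Clipped estimator.* Let $\lambda^2=\kappa\log(e+\sqrt{\tilde dL}/s)/n$. Let $\Pi$ be the projection onto the cube $\mathcal Q=[-\lambda,\lambda]^B$ in the inner product $x^\top\hat K_2y$. Define

$$J(u)=\{j:|\hat g_1(u)_j|>\kappa\lambda\},\qquad\tilde c(u,v)=\hat c_2(v)-\{\Pi\hat c_2(v)\}_{J(u)^c},$$

$$T(u,v)=(\mathbf U_3v)^\top\mathbf U_3u/n-\tilde c(u,v)^\top\hat g_3(u).$$

Here subvectors are padded with zeros. Let $\mathcal N$ contain the $k$-sparse $b\in(n^{-1}\mathbb Z)^q$ with $\|u_b\|\le M$, where $M$ is from Condition 1 below. Set

$$\hat\beta\in\arg\min_{b\in\mathcal N}\ \max_{b'\in\mathcal N\setminus\{b\}}\Big|T\Big(u_b,\frac{u_b-u_{b'}}{\|u_b-u_{b'}\|}\Big)\Big|,\qquad\hat\gamma=\hat g_3(u_{\hat\beta}),\qquad\hat\sigma^2=T(u_{\hat\beta},\mathbf e_0).\tag{4}$$

**Step 3: Networks.** Convert each regression into a row of the corresponding precision matrix. For genes $i<j$, take both symmetric entries from row $i$. Set to zero the GeR edge estimates of modulus at most $C_1\psi$, with $C_1$ and $\psi$ given below.

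*Remarks:* The matrix $\hat\Gamma_l$ is a multivariate form of the statistic of Dicker (2014) and Verzelen and Gassiat (2018). A rescaled inverse sample covariance from an independent sample also appears in Chen et al. (2024). The correction (3) adapts Zhang and Zhang (2014) and Javanmard and Montanari (2014). The clipped estimator is the main new construction. Subtracting the projection removes most of the noise in $\hat c_2(v)$, while monotonicity of projections keeps $\beta$ identifiable from $T$.

### 2.3 | A small example

Let $p=q$, $s=\tilde d=d=\lfloor p^{1/3}\rfloor$ and $k=2$. Assume (1), Conditions 1 and 2 below, $n_2/L\to\infty$, and $N\ge C(n_2+dL)$ for a large $C$. The orders of $n_2$ for worst-case entrywise estimation of the GeR-GGM are as follows.

| | Small constant error | Error $O(\sqrt{L/n_2})$ |
|---|---|---|
| Required by the theorem of Yi et al. (2021) | $d^2L$ | $d^2L$ |
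| Necessary using $D_2$ only (Theorem 2) | $dL$ | $d^2L$ |
| Necessary and sufficient with assistance (Theorems 1 and 2) | $\sqrt{dL}$ | $d$ |

### 2.4 | Statistical properties

Define

$$\epsilon=\sqrt{\frac L{n_2}}+\frac s{n_2}\log\Big(1+\frac{\sqrt{\tilde dL}}s\Big),\qquad\epsilon_1=\sqrt{\frac L{n_2}}+\frac{\min\{\sqrt{\tilde dL},D\}}{n_2}.$$

**Condition 1.** The eigenvalues of $\Omega$ lie in $[1/M,M]$, where $M\ge2$.

**Condition 2.** Every nonzero off-diagonal entry of $\widetilde\Omega$ has modulus at least $C_0\sqrt{\log p/N}$.

**Condition 3.** $k\epsilon_1\le L$, and each row of $\Omega_{YX}$ has at most $k_0$ nonzero entries of modulus below $C_0\epsilon_1$.

We consider two settings.

- **(A)** $k$ is fixed, Condition 3 is not assumed, and $\psi=\epsilon$. Use the clipped estimator if $n_2\le\tilde d$ and $s\le\sqrt{\tilde dL}$. Otherwise choose the estimator as in (B).
- **(B)** $k$ may grow, Condition 3 holds, and $\psi=\sqrt{1+k_0}\,\epsilon_1$. Use the dense estimator if $\sqrt{\tilde dL}\le D$, and the sparse estimator otherwise.

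**Theorem 1.** *Let $\tau>0$. There are constants $\kappa$, $C_1$ and $C_0>2C_1$, depending only on $M,\tau$ and, in setting (A), on $k$, with the following property. Assume (1), Conditions 1 and 2, setting (A) or (B), and*

$$N\ge C_0\tilde d\log p,\qquad\psi\le1/C_0.$$

*Then, with probability at least $1-p^{-\tau}$:*

*(I) The GeO graph is recovered exactly. The estimated GeR graph has no false edges, and it contains, with the correct sign, every edge of $(\Omega_{YY},\Omega_{YX})$ of modulus above $2C_1\psi$. In particular, in setting (B) with $k_0=0$, the support of $\Omega_{YX}$ is recovered exactly.*

*(II)*

$$\|\widehat{\widetilde\Omega}-\widetilde\Omega\|_{\max}\le C_1\sqrt{\frac{\log p}{N}},\qquad\|(\widehat\Omega_{YY}-\Omega_{YY},\ \widehat\Omega_{YX}-\Omega_{YX})\|_{\max}\le2C_1\psi.$$

For the converse, let $\mathcal P$ be the class of distributions satisfying (1), Conditions 1 and 2, and the sparsity bounds with $k=2$, in which all nonzero entries of $\Omega_{YX}$ have modulus at least $1/2$.

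**Theorem 2.** *Fix $\eta,C_0>0$, and let $M$ exceed an absolute constant. There are $c_2,C_2>0$, depending only on $\eta$ and $C_0$, with the following property. Suppose that $3\le s\le\tilde d$, $p\wedge q\ge C_2\tilde d(p\vee q)^\eta$ and $N\ge C_2\tilde d\log p$. Let $\Xi$ be either $\Omega_{YY}$ or $\Omega_{YX}$.*

*(I) Every estimator satisfies*

$$\sup_{P\in\mathcal P}P\{\|\widehat\Xi-\Xi\|_{\max}\ge c_2(\epsilon\wedge1)\}\ge1/3.$$

*(II) Suppose also that $p\wedge q\ge C_2s^2(p\vee q)^\eta$ and $N\ge C_2n_2$. The same bound holds with $sL/n_2$ in place of $\epsilon$ in each of these cases:*

- *(a) the estimator uses only $D_2$;*
- *(b) the hierarchy is dropped from $\mathcal P$;*
- *(c) on each GeO edge, Condition 2 is imposed only on $|\widetilde\Omega_{ij}|+|(\Omega_{YY})_{ij}|$.*

Where both theorems apply, $\epsilon$ is therefore the minimax rate for every fixed $k\ge2$. Setting (B) with bounded $k_0$ attains it for growing $k$ whenever $\epsilon_1=O(\epsilon)$. This holds if $n_2\ge\tilde d$, if $s\ge\sqrt{\tilde dL}$, or if $s\le\tilde d^{1/2-\eta}$.

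If $s,k\le d$ and $n_2\ge Cd^2L$ for a large $C$, then $\epsilon_1\asymp\sqrt{L/n_2}$ and $k\epsilon_1\le L$. Setting (B) with $k_0=0$ then returns both rates of Yi et al. (2021), without their constants involving $\ell_1$ and $\ell_\infty$ norms of Hessians. The GeO conclusion is of a known type (Johnson et al., 2012). The advance concerns the GeR-GGM.

The assumptions differ from those of Yi et al. in two ways. We use a Gaussian design with a bounded spectrum, as Ren et al. (2015) do. Also, their gene signal condition is on the sum in (c), and Theorem 2 shows that the term $sL/n_2$ cannot be removed under that version.

Recovery of *all* GeR gene–gene edges follows from Theorem 1 only if they all exceed $2C_1\psi$. By Condition 1, this is possible only if $n_2$ is at least of order $L$ times the actual degree. With fewer paired subjects, the guarantees are the entrywise bound, the absence of false edges, and the detection of large edges. Proofs are in the Appendix.

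### 2.5 | Computation

On the event used in the proof, each selection stops after $O(N)$ moves (Lemma 2). Problem (3) is convex and need only be solved within $n^{-1/2}$. The dense and sparse estimators thus take polynomial time. The clipped estimator solves at most $|\mathcal N|^2=(qn)^{O(k)}$ convex quadratic programs per gene, which is polynomial for fixed $k$.

## 3 | DISCUSSION

Under our conditions, the hierarchy and the expression-only subjects together replace the degree by at most the square root of the GeO degree in the entrywise GeR rate. Neither ingredient does so alone.

This study is theoretical and includes no simulation or data analysis. The proofs use normality, the tuning uses $M$ and the sparsity bounds, and the estimates need not be positive definite. For growing $k$, we have not determined the optimal rate near $s=\sqrt{\tilde d}$, with many weak regulators, or when $k\epsilon_1>L$.

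## APPENDIX

### A.1 | Concentration

We choose $\kappa$ large first and $C_0$ large afterward. Constants $c,C$ depend on neither. Constants in $O(\cdot)$ may depend on $\kappa$, but not on $C_0$. "With high probability" (w.h.p.) means outside an event of probability $(p\vee q)^{-K}$, for any prescribed constant $K$. Unions over $(p\vee q)^{C}$ such events are therefore allowed.

By Condition 1, all marginal and conditional covariance matrices have eigenvalues in $[1/M,M]$. Hence every population regression vector $b$ satisfies $\|u_b\|\le M$.

We use three standard facts. Each inequality fails with probability at most $2e^{-t}$.

- **(G1)** If $\zeta\sim N(0,Q)$ in $\mathbb R^r$, $\|Q\|\le1$ and $K\succeq0$, then $|\zeta^\top K\zeta-\mathrm{tr}\,KQ|\le2\|K\|(\sqrt{rt}+t)$ (Laurent & Massart, 2000).
- **(G2)** If $\zeta$ is Gaussian with covariance $Q$ and $f$ is 1-Lipschitz, then $|f(\zeta)-\mathbb Ef(\zeta)|\le\sqrt{2t\|Q\|}$.
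- **(G3)** The singular values of an $N'\times r$ standard Gaussian matrix $\mathbf G$, $r\le N'$, are within $\sqrt r+\sqrt{2t}$ of $\sqrt{N'}$ (Davidson & Szarek, 2001). Also, $1/\{a^\top(\mathbf G^\top\mathbf G)^{-1}a\}\sim\chi^2_{N'-r+1}$ for a fixed unit vector $a$ (Muirhead, 1982, Section 3.2).

Call a random symmetric matrix $H$ *$m$-accurate for $H_0$* if $E=H-H_0$ satisfies

$$P\{|u^\top Eu|>C\sqrt{t/m}\}\le Ce^{-t}$$

for every fixed unit $u$ and $1\le t\le cm$. A sample covariance of $m$ observations is $m$-accurate by (G1).

A symmetric form on a $j$-dimensional subspace has norm at most twice its largest absolute value on a $1/4$-net of the sphere, and there is such a net of size at most $9^j$. So for any fixed subspace, with probability at least $1-Ce^{-t}$, the restriction of the form $E$ has norm at most

$$C\sqrt{(j+t)/m},\qquad\text{provided } j+t\le cm.\tag{5}$$

**Lemma 1.** *Take the true $B$, fix $u\neq0$ with $\|u\|\le2M$, and omit the batch index. Let $1\le t\le cn$.*

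*(a) Given $\mathbf Uu$, the vector $\hat c(u)$ is Gaussian with mean $\nu c(u)$ and covariance of norm at most $C\nu/n$, where $\nu\sim\chi_n^2/n$.*

*(b) For fixed $a$, with probability at least $1-Ce^{-t}$,*

$$\|\hat K-\Sigma_B^{-1}\|\le C\sqrt{(\tilde d+t)/N'},\qquad|a^\top\{\hat g(u)-g(u)\}|\le C\|a\|\sqrt{t/n}.$$

*(c) $\hat\Gamma$ is $m$-accurate for $\Gamma$ with $m=n^2/(n+\tilde d)$.*

*Proof.* Whitening $Y_B$ leaves $\hat\Gamma$ unchanged and transforms the other quantities by bounded matrices. After also rescaling $u$, we may assume $\Sigma_B=I$ and $\mathrm{var}(u^\top U)=1$. Write $g=g(u)=c(u)$, $x=\mathbf Uu$ and $\nu=\|x\|^2/n$.

The rows of $\mathbf Y-xg^\top$ are i.i.d. $N(0,I-gg^\top)$ and independent of $x$. Thus

$$\hat c(u)=\nu g+\sqrt{\nu/n}\,\zeta,$$

where $\zeta\sim N(0,I-gg^\top)$ is independent of $(x,\hat K)$. This proves (a).

The first bound in (b) follows from (G3), and it gives $\|\hat K\|\le2$. The chi-square identity, (G1) and polarization give $|a^\top(\hat K-I)g|\le C\|a\|\sqrt{t/n}$, since $N'\ge n$. Conditioning on $\hat K$ and using (a) bounds $(\hat Ka)^\top\{\hat c(u)-g\}$ by the same quantity. This proves (b).

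For (c), expand

$$u^\top\hat\Gamma u=\nu-\nu^2g^\top\hat Kg-\frac{2\nu^{3/2}}{\sqrt n}g^\top\hat K\zeta-\frac\nu n\Big(\zeta^\top\hat K\zeta-\frac{\mathrm{tr}\,W}n\Big).$$

With probability at least $1-Ce^{-t}$, we have $|\nu-1|+|g^\top(\hat K-I)g|\le C\sqrt{t/n}$ and $|g^\top\hat K\zeta|\le C\sqrt t$. By (G1), given $\hat K$, both $\zeta^\top\hat K\zeta$ and $\mathrm{tr}\,W/n$ are within $C(\sqrt{\tilde dt}+t)$ of $\mathrm{tr}\,\hat K$. Since $u^\top\Gamma u=1-\|g\|^2$, the error is at most $C(\sqrt{t/n}+\sqrt{\tilde dt}/n)$. ∎

### A.2 | Selection

In each application, $H$ is $m$-accurate for a matrix with eigenvalues in $[1/M,M]$. The thresholds are $\lambda_j^2=\kappa\ell_j/m$, with $\ell_j\ge1$ and $\sum_je^{-\ell_j}\le h$. Let $S$ be the true regression support, and put

$$\lambda(J)^2=\sum_{j\in J}\lambda_j^2,\qquad\omega^2=(|S|+h+L)/m.$$

Write $[J]$ for the principal submatrix on $\{0\}\cup J$. Apply (5) to each $J$ with $t=\sum_{j\in J}\ell_j+h+CL$, and note that $\sum_J\prod_{j\in J}e^{-\ell_j}\le e^h$. If $\kappa$ is large and $\omega$ is small, then w.h.p., for all $J$ with $\lambda(J)^2\le2M+1$,

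$$\|E_{[S\cup J]}\|\le C\{\lambda(J)/\sqrt\kappa+\omega\},\qquad(2M)^{-1}I\preceq H_{[S\cup J]}\preceq2MI.\tag{6}$$

Let $G(b)=(Hu_b)_I$ and $A_0=14M^{3/2}$. The next argument is a weighted variant of the forward–backward analysis of T. Zhang (2011).

**Lemma 2.** *Assume (6) and $\max_j\lambda_j\le1$. Let $S_0\subset S$. Let $b^*$ be supported in $S$, with $|b_j^*|\ge A_0\lambda_j$ on $S\setminus S_0$. Suppose that*

$$\|G(b^*)_{S\cup J}\|\le\lambda(J)/A_0+\mu$$

*for all $J\subset I\setminus S$ with $\lambda(J)^2\le2M$. Then selection stops within $4M/\min_j\lambda_j^2$ moves, and*

$$\|\hat b-b^*\|+\lambda(\hat S\triangle S)\le C\{\mu+\lambda(S_0)\}.$$

*Proof.* A move involving $j$ lowers $R(J)+\frac32\lambda(J)^2$ by at least $\lambda_j^2/2$. This potential starts at $H_{00}\le2M$. If the current set has $\lambda(J)^2\le2M$, then (6) shows that $R$ is positive at all its neighbors. The next set therefore also has $\lambda(J)^2\le2M$. Induction gives the bound on the number of moves.

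At termination, optimizing one coordinate $j\notin\hat S$ lowers the objective by $G(\hat b)_j^2/H_{jj}$. Zeroing one coordinate $j\in\hat S$ raises it by $\hat b_j^2H_{jj}$. Consequently,

$$|G(\hat b)_j|\le2\sqrt M\lambda_j\quad(j\notin\hat S),\qquad G(\hat b)_j=0,\ \ |\hat b_j|\ge\lambda_j/\sqrt{2M}\quad(j\in\hat S).$$

With $x=\|\hat b-b^*\|$, we obtain $\lambda(\hat S\setminus S)\le\sqrt{2M}x$ and $\lambda(S\setminus\hat S)\le\lambda(S_0)+x/A_0$. Since $G(b^*)-G(\hat b)=H_{II}(\hat b-b^*)$, (6) gives

$$x\le2M\{\mu+\lambda(\hat S\setminus S)/A_0+2\sqrt M\lambda(S\setminus\hat S)\}\le2M\mu+4M^{3/2}\lambda(S_0)+x/2.$$

The conclusion follows. ∎

### A.3 | Proof of Theorem 1 in setting (B)

**GeO-GGM.** In this part only, replace $p\vee q$ by $p$ and $L$ by $\log p$. We have $m=N'$, $h=1$, $S=B$ and $\omega^2\le C/C_0$, so (6) holds.

Let $b^*$ be the least squares estimate on $S$, so that $G(b^*)_S=0$. Given the predictors, its coordinate errors and the coordinates of $G(b^*)$ are centered Gaussian. Their variances are at most $2M^2/N'$ whenever the predictor submatrices obey (6). W.h.p. they are therefore all at most $C\sqrt{\log p/N'}$ in modulus.

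By Condition 2, Lemma 2 applies with $\mu=0$ and $S_0=\emptyset$. It gives $\hat S=B$ and $\hat b=b^*$. The variance estimate computed on $B$, divided by its target, has law $\chi^2_{N'-|B|}/(N'-|B|)$. This proves the GeO claims.

On this event, Step 2 coincides with its version using the true $B$, which we analyze from now on. It suffices to prove that, w.h.p.,

$$\|\hat\beta-\beta\|_{\max}+\|\hat\gamma-\gamma\|_{\max}+|\hat\sigma^2-\sigma^2|=O(\psi).\tag{7}$$

Indeed, $\sigma^2\ge1/M$, so the unthresholded GeR entries then have error at most $C_1\psi$ for a suitable $C_1$. Thresholding at that level and a union bound over genes give (I) and (II).

Call a regulator *weak* if its entry in row $i$ is nonzero and below $C_0\epsilon_1$ in modulus.

**Dense estimator.** Here $m=n^2/(n+\tilde d)$, $L/m\asymp\epsilon_1^2$ and $h=1$. Since $k\le L/\epsilon_1$, we have $\omega^2\le C\epsilon_1$. Lemma 1(c) gives (6) for $H=\hat\Gamma_1$.

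By (2), $z=G(\beta)=(Eu_\beta)_I$. Define $x_S=\Gamma_{SS}^{-1}z_S$, $x_{S^c}=0$ and $b^*=\beta+x$. Then $\|x\|\le C\omega$, and

$$G(b^*)=(z-\Gamma_{II}x)-E_{II}x.$$

The first term vanishes on $S$. Each coordinate of this term, of $x$, and of $g((0,x))$ has the form $v^\top Eu_\beta$ with deterministic $\|v\|\le C$. All these coordinates are thus at most $C\sqrt{L/m}$ w.h.p. Together with (6), this yields

$$\|G(b^*)_{S\cup J}\|\le C\lambda(J)/\sqrt\kappa+C\omega^2.$$

Let $S_0$ be the set of weak regulators. On $S\setminus S_0$, we have $|b_j^*|\ge(C_0/M-C)\epsilon_1\ge A_0\lambda_j$. Lemma 2 with $\mu=C\epsilon_1$ gives $\|\hat b-b^*\|=O(\psi)$. Hence

$$\|\hat b-\beta\|_{\max}+\|g(u_{\hat b})-\gamma\|_{\max}+\|\hat b-\beta\|^2=O(\psi).$$

By (2), $u_{\hat b}^\top\Gamma u_{\hat b}=\sigma^2+O(\|\hat b-\beta\|^2)$. Applying Lemma 1(b,c) to the second batches, conditionally on $\hat b$, proves (7).

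**Sparse estimator.** Put $\phi=(\gamma,\beta)$. Here $m=n$, $h=s+1$, and again $\omega^2\le C\epsilon_1$. Take $b^*=\phi$, and let $S_0$ consist of the support of $\gamma$ and the weak regulators. Then

$$\lambda(S_0)^2\le\kappa(D+k_0L)/n=O(\psi).$$

Since $G(\phi)=(Eu_\phi)_I$, (6) verifies the gradient condition of Lemma 2 with $\mu=C\omega$. The signal condition holds as before. Therefore

$$\|\hat b-\phi\|^2+\lambda(\hat S\triangle S)^2+|\hat S|/n=O(\psi).\tag{8}$$

Condition on paired batch 1, and let $\Sigma_Z=\mathrm{cov}(Z)$. The candidate $a=\mathbf Z\Sigma_Z^{-1}\mathbf e_j$ has

$$\varrho=(\mathbf Z^\top\mathbf Z/n-\Sigma_Z)\Sigma_Z^{-1}\mathbf e_j.$$

Apply (5) to the span of $\Sigma_Z^{-1}\mathbf e_j$ and each coordinate set in (3). There are at most $e^D$ gene sets. It follows that the minimum of (3) is at most $C/\sqrt n$ w.h.p.

For the minimizer, split $\hat S\cup S$ into $\hat S$, the missed genes and the missed regulators. Then

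$$\|\varrho_{\hat S\cup S}\|^2\le C\{(|\hat S|+D+L)/n+\lambda(S\setminus\hat S)^2\}=O(\psi).$$

The error in coordinate $j$ equals $\varrho^\top(\phi-\hat b)+a^\top\boldsymbol\xi/n$, where $\boldsymbol\xi=\mathbf y-\mathbf Z\phi$. The first term is $O(\psi)$ by (8). The second is $O(\sqrt{L/n})$ w.h.p., because $\boldsymbol\xi$ is independent of $a$ and $\|a\|\le C\sqrt n$.

Finally, given paired batch 1, $\hat\sigma^2$ has law $\{\sigma^2+O(\psi)\}\chi_n^2/n$. This proves (7). ∎

### A.4 | Proof of Theorem 1 in setting (A)

The GeO argument is unchanged. If $n_2>\tilde d$ or $s>\sqrt{\tilde dL}$, then $\epsilon_1\le2\epsilon$, and setting (B) applies with $k_0=k$. In the remaining case $n\le p$, so

$$\log|\mathcal N|\le CL,\qquad\lambda\ge n^{-1/2},\qquad s\lambda^2=O(\epsilon).$$

**Lemma 3.** *W.h.p., the following holds for all $b\in\mathcal N$ and all unit vectors $v$ occurring in (4). There is a vector $\rho$ with $\|\rho\|\le C$ and $\rho^\top g(v)\ge-1/(4M)$ such that, for $\delta=u_b-u_\beta$,*

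$$|T(u_b,v)-v^\top\Gamma u_b-\rho^\top g(\delta)|\le O(\epsilon)+\|\delta\|/(4M).$$

*Proof.* It suffices to treat one pair $(b,v)$. Write $u=u_b$, $J=J(u)$, $y=\hat g_1(u)$ and $z=\hat c_2(v)$. Condition on $(\hat K_1,\hat K_2,\mathbf U_1u,\mathbf U_2v)$. By Lemma 1, w.h.p. the following hold:

- Both $\hat K_1$ and $\hat K_2$ are within $C/\sqrt{C_0}$ of $\Sigma_B^{-1}$.
- The vectors $y,z$ are independent Gaussians, with means of norm at most $C$ and covariances of norm at most $C/n$.
- The mean of $z$ is $\nu c(v)$, where $|\nu-1|\le C\sqrt{L/n}$.

All expectations below are conditional.

*Step 1: the vector $\rho$.* Set $\rho=\mathbb E\Pi z$, so that $\|\rho\|_{\max}\le\lambda$. The map $\Pi$ is odd and $C$-Lipschitz. With $\zeta=z-\nu c(v)$, symmetry gives

$$\rho=\mathbb E\{\Pi(\zeta+\nu c(v))-\Pi\zeta\}.$$

Hence $\|\rho\|\le C$. A projection onto a convex set is monotone in its own inner product, so $\rho^\top\hat K_2c(v)\ge0$. It follows that $\rho^\top g(v)\ge-C/\sqrt{C_0}\ge-1/(4M)$.

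*Step 2: the norm of $\tilde c$.* A centered Gaussian variable $w$ of variance at most $C/n$ satisfies $\mathbb E(|w|-\lambda)_+^2\le Cn^{-1}e^{-cn\lambda^2}$. For large $\kappa$, the sum of $\tilde d$ such terms is at most $Cs^2/(nL)$. Put $R_0=1+s/\sqrt{nL}$. By (G2), w.h.p.,

$$\mathrm{dist}(y,\mathcal Q)+\mathrm{dist}(z,\mathcal Q)\le CR_0.$$

Thus $|J|\le\mathrm{dist}(y,\mathcal Q)^2/\lambda^2\le CnR_0^2$. Since $J$ is independent of $z$, (G2) also gives $\|z_J\|\le CR_0$. By equivalence of norms, $\|z-\Pi z\|\le CR_0$. Therefore

$$\|\tilde c(u,v)\|=\|z_J+(z-\Pi z)_{J^c}\|\le CR_0.$$

*Step 3: fluctuations.* Apply Lemma 1(b) to the third batches. Replacing $\hat g_3(u)$ by $g(u)$ in $T$ costs at most $CR_0\sqrt{L/n}=O(\epsilon)$ w.h.p. The first term of $T$ is within $C\sqrt{L/n}$ of $\mathrm{cov}(v^\top U,u^\top U)$.

Given $J$, the quantity $\tilde c(u,v)^\top g(u)$ is a $C$-Lipschitz function of $z$, with mean $\nu c(v)^\top g(u)-\rho^\top g(u)_{J^c}$. By (G2) and (2),

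$$T(u,v)=v^\top\Gamma u+\rho^\top g(u)_{J^c}+O(\epsilon).\tag{9}$$

*Step 4: bias.* Put $x=g(\delta)$, so that $g(u)=\gamma+x$ and $\|x\|\le C\|\delta\|$. Then

$$\rho^\top g(u)_{J^c}-\rho^\top x=\rho^\top\gamma_{J^c}-\rho^\top x_J.\tag{10}$$

Let $S=\mathrm{supp}(\gamma)$. Lemma 1(b), applied to the at most $2^s$ sign vectors on $S$, gives $\|(y-g(u))_S\|_1\le C\sqrt{s(s+L)/n}$ w.h.p. Since $|y_j|\le\kappa\lambda$ outside $J$,

$$|\rho^\top\gamma_{J^c}|\le\lambda\big\{\kappa s\lambda+C\sqrt{s(s+L)/n}+\sqrt s\|x\|\big\}=O(\epsilon+\sqrt\epsilon\,\|\delta\|).$$

Next consider $f(y)=\sum_j|\rho_jx_jy_j|$. Its Lipschitz constant is at most $\lambda\|x\|$, and

$$\mathbb Ef(y)\le C\lambda\|x\|+C\|\rho\|\|x\|/\sqrt n\le C\lambda\|x\|.$$

By (G2), w.h.p., $|\rho^\top x_J|\le f(y)/(\kappa\lambda)\le C\|\delta\|/\kappa$. Insert these two bounds in (9) and (10), and take $\kappa$ and then $C_0$ large. ∎

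Round $\beta$ toward zero to obtain $b^\circ\in\mathcal N$ with $\|b^\circ-\beta\|\le\sqrt k/n$. The directions in the minimization in (4) have $v_0=0$, so $v^\top\Gamma u_b=v^\top\Gamma\delta$ by (2). Lemma 3 shows that the criterion is $O(\epsilon)$ at $b^\circ$, and hence at $\hat\beta$.

Suppose that $t=\|\hat\beta-b^\circ\|>0$. Take $b=\hat\beta$ and $v=(u_{\hat\beta}-u_{b^\circ})/t$, so that $\|\delta-tv\|\le\sqrt k/n$. Lemma 3 gives

$$O(\epsilon)\ge T(u_{\hat\beta},v)\ge t\Big(\frac1M-\frac1{4M}-\frac1{4M}\Big)-O(\epsilon).$$

Thus $\|\hat\beta-\beta\|=O(\epsilon)$. Lemma 1(b), with a union bound over $\mathcal N$ and the coordinates, gives $\|\hat\gamma-\gamma\|_{\max}=O(\epsilon)$. Lemma 3 with $v=\mathbf e_0$ gives $\hat\sigma^2=\sigma^2+O(\epsilon)$. This proves (7). ∎

### A.5 | Proof of Theorem 2

We compare one distribution with a sparse mixture, as in Baraud (2002) and Ren et al. (2015). The construction must also preserve the hierarchy and keep all regulator effects large. Notation introduced in this subsection is local.

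**Construction.** Take $b$ disjoint blocks of genes, each with one hub and $r$ pairs of leaves. Give each of these genes two regulators, collected in vectors $X^{(1)}$ and $X^{(2)}$. All remaining variables are independent standard normal and will be ignored. Choose

$$\begin{aligned}\text{for (I):}&\quad r=\lfloor(\tilde d-1)/2\rfloor,&&b=\lfloor(p\wedge q)/(2\tilde d)\rfloor,&&\alpha=(8r)^{-1/2};\\ \text{for (II):}&\quad r=\lfloor(p\wedge q)/256\rfloor-1,&&b=64,&&\alpha=0.\end{aligned}$$

In (I), $b\ge\max\{64,(p\vee q)^\eta\}$ if $C_2$ is large.

Let $A$ be the linear map that adds $\alpha$ times each hub coordinate to each of its leaves. Then $\|A\|,\|A^{-1}\|\le3/2$. The off-diagonal entries of $(AA^\top)^{-1}$ equal $-\alpha$ between a hub and its leaves, and zero elsewhere. Put $V_0=3I-(AA^\top)^{-1}$, whose eigenvalues lie in $[3/4,3]$.

Let $h=\lfloor(s-1)/2\rfloor$ and $f=\lfloor r/h\rfloor\ge r/(2h)$. In each block, fix $h$ disjoint groups of $f$ pairs. Draw a block uniformly, and let $u$ be the coordinate vector of its hub. From each of its groups, independently draw a uniform pair $(j,j')$ and a uniform sign. Set

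$$w=\sqrt{\delta/(2h)}\sum\pm(\mathbf e_j-\mathbf e_{j'}),$$

where $\delta\le\delta_0$ for a small absolute constant $\delta_0$. Then $\|w\|^2=\delta$, $u^\top w=0$, $u^\top A=u^\top$ and $w^\top A=w^\top$.

Take $a=0$ in (I) and (II)(b), $a=1$ in (II)(a), and a sufficiently small $a>0$ in (II)(c). Define

$$F=uw^\top+wu^\top,\quad\theta=\frac{1+a\delta}{1-\delta},\quad V=I-\delta uu^\top+F,\quad\Theta=I+(\theta-1)uu^\top.$$

Under the alternative indexed by $w$, let $Z$ be standard Gaussian and

$$Y=A(I-awu^\top)Z,\qquad X^{(1)}\mid Y\sim N(V\Theta Y,V),\qquad X^{(2)}\mid Y\sim N(V_0Y,V_0).$$

The two regulator vectors are conditionally independent. The null corresponds to $\delta=0$ and $w=0$.

**Membership and separation.** Expanding the joint density gives

$$\widetilde\Omega=(AA^\top)^{-1}+aF+a^2\delta uu^\top,\qquad\Omega_{YX}=-(\Theta,\ I),$$

$$\Omega_{YY}=\widetilde\Omega+V_0+\Theta V\Theta=4I+(a+\theta)F+\{a^2\delta+\theta^2(1-\delta)-1\}uu^\top.$$

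The sparsity bounds and the lower bound on regulator effects hold. Condition 1 holds with an absolute $M$, because $(Y,X)$ is the image of a standard Gaussian vector under a block triangular map with bounded norm and bounded inverse. Both target matrices differ from their null values by at least $\delta$ in one entry.

In (I), every hub–leaf pair is a GeO edge of modulus $\alpha\ge1/(2\sqrt{\tilde d})$. Thus (1) and Condition 2 hold.

In (II), we choose below $\delta\ge c(1\wedge sL/n_2)$. The nonzero entries of $w$ then have modulus at least

$$c\min\{s^{-1/2},\sqrt{L/n_2}\}\ge C_0\sqrt{\log p/N}.$$

This verifies Condition 2 in (a) and its weaker form in (c). The hierarchy holds in both cases, since $a>0$. In (b), the GeO graph is empty, so Condition 2 is vacuous.

**Divergence for $D_2$.** The law of $X^{(2)}$ given $(Y,X^{(1)})$ is common to all hypotheses. It therefore suffices to observe $(A^{-1}Y,\ X^{(1)}-Y)$, which is standard Gaussian under the null. Direct multiplication gives

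$$V\Theta-I=a\delta uu^\top+uw^\top+\theta wu^\top,\qquad(V\Theta-I)Y=(uw^\top+\theta wu^\top)Z.$$

Under the alternative, the covariance of the observed vector is thus $I+\Delta_w$, where

$$\Delta_w=\begin{pmatrix}-aF+a^2ww^\top&wu^\top+\theta uw^\top-a\theta ww^\top\\ uw^\top+\theta wu^\top-a\theta ww^\top&F+\theta^2ww^\top\end{pmatrix}.$$

In particular, $\|\Delta_w\|\le C\sqrt\delta\le1/2$. No block contains $uu^\top$. So $\Delta_w=R_w\Lambda R_w^\top$, where $R_w$ has columns $(u,0),(0,u),(w,0),(0,w)$. The matrix $\Lambda$ is bounded and symmetric, depends only on $(a,\delta)$, and has a zero upper left $2\times2$ block.

By Gaussian integration, the null expectation of the product of the likelihood ratios for $w$ and $w'$ is $\det(I-\Delta_w\Delta_{w'})^{-n_2/2}$. For different blocks, this equals 1. For the same block, put $\rho=w^\top w'$ and $Q_\rho=\mathrm{diag}(1,1,\rho,\rho)$. Then

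$$\det(I-\Delta_w\Delta_{w'})=\det(I_4-\Lambda Q_\rho\Lambda Q_\rho).$$

The right side is a polynomial in $\rho$ with bounded coefficients. It equals 1 at $\rho=0$, because $Q_0\Lambda Q_0=0$. Since $|\rho|\le\delta_0$, the expectation is at most $e^{C_3n_2|\rho|}$ for an absolute constant $C_3$.

Choose

$$x=\sqrt{\frac{f\log b}h},\qquad\delta=\min\Big\{\delta_0,\ \frac{h\log(1+x)}{C_3n_2}\Big\}.$$

For independent $w,w'$ in the same block, $\rho$ is a sum of $h$ independent symmetric terms. Each has modulus $\delta/h$ with probability $1/f$ and is zero otherwise. Using $\cosh\log(1+x)-1\le x^2/2$, we get

$$\mathbb Ee^{C_3n_2|\rho|}\le2\Big\{1+\frac{\cosh(C_3n_2\delta/h)-1}f\Big\}^h\le2e^{hx^2/(2f)}=2\sqrt b.$$

The blocks coincide with probability $1/b$. The chi-square divergence of the mixture from the null is thus at most $2/\sqrt b\le1/4$, and the total variation distance is at most $1/4$.

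**Conclusion.** When $a=0$, $D_1$ has the same law under all hypotheses. In (II)(a), it is not used. In (II)(c), continuity in $a$ over the finitely many alternatives keeps the distance for the full data below $0.3$.

In all cases, every test has error probabilities summing to at least $0.7$. An estimator with error below $\delta/2$ with probability above $2/3$ under every hypothesis would give a test contradicting this.

In (II), $x^2\ge(p\vee q)^\eta$, so $\delta\ge c(1\wedge sL/n_2)$, as required. In (I), $x\ge c\sqrt{\tilde dL}/s$. Since $\log(1+cy)\ge c\log(1+y)$ for $0<c\le1$, this gives the second term of $\epsilon$, truncated at 1.

For the first term, keep the null and the blocks of (I). As alternatives, take $Y=AZ$, $V=I+\delta uu^\top$ and $\Theta=V^{-1}$, with the hub $u$ uniform. Then

$$\Omega_{YY}=3I+V^{-1},\qquad\Omega_{YX}=-(V^{-1},\ I).$$

These distributions belong to $\mathcal P$, and both targets move by at least $\delta/2$. For $\delta=\min\{\delta_0,\sqrt{\log b/(2n_2)}\}$, the chi-square divergence is at most $(1-\delta^2)^{-n_2/2}/b\le b^{-1/2}$. The same testing argument gives a lower bound of order $1\wedge\sqrt{L/n_2}$. Taking the larger of the two bounds proves (I). ∎
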